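# Credible, Optimal Auctions for Vanishing Revenue Tails via Masked Deposits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-round commit-and-reveal auctions over a public broadcast channel, with ideal commitments and deposits that cost nothing when refunded. Chitra, Ferreira and Kulkarni gave such an auction that is credible, strategyproof and optimal for i.i.d. $\alpha$-strongly regular values, $\alpha>0$. For $\alpha<1$, its collateral grows polynomially with the number of buyers. We obtain the same three properties for every atomless distribution, regular or not, with $p\Pr[v\ge p]\to0$. Our deposit rule does not depend on the number of buyers. Each buyer posts a public random deposit that covers her bid, drawn so that the auctioneer cannot profit from what it reveals. The tail condition is also necessary among auctions that use public deposits, drop unopened bids, and run a deterministic optimal mechanism on the rest. Finally, for regular distributions with a finite reserve price, we show that the original auction admits a credible fixed collateral for every number of buyers if and only if $\int_x^{e^x}\Pr[v\ge t]\,dt\to0$.

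## 1 Introduction

A second-price auction is easy for buyers because none of them needs to predict the others. It is also easy for the seller to manipulate. A seller who sees a top bid of 100 and a runner-up of 40 can invent a bid of 99, and the winner cannot tell. Akbarpour and Li [1] call an auction *credible* when no undetectable deviation raises the auctioneer's expected revenue. In their model, an optimal auction that is both credible and strategyproof must be an ascending auction.

Cryptography allows much shorter auctions. In the *deferred revelation auction* (DRA) of Ferreira and Weinberg [7], buyers commit to bids in one round and open them in the next. An unopened bid is dropped and its owner loses a collateral. DRA is credible when values are bounded or have a monotone hazard rate. Chitra, Ferreira and Kulkarni [4] moved DRA to a public broadcast channel and proved it credible for all $\alpha$-strongly regular distributions with $\alpha>0$. For $n$ buyers, reserve price $r$ and $\alpha<1$, every buyer posts

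$$k_{\alpha,n}=r\left(\frac n\alpha\right)^{\frac{1-\alpha}{\alpha}}\left(\frac1{1-\alpha}\right)^{\frac1\alpha}.\tag{1}$$

Ganesh and Zhang [8] extended this theorem to matroids, again under strong regularity.

This leaves two questions. First, DRA fails for some regular distribution [4, 7], so where is the boundary? Second, must deposits grow with the size of the market? Reducing collateral is the open direction named in [4].

We answer both by letting the deposit depend on the bid. A public deposit then leaks information before the auctioneer chooses its false bids. We show that the leak can be designed to be worthless. Say that a distribution has a *vanishing revenue tail* if $R(p):=p\Pr[v\ge p]\to0$ as $p\to\infty$. This holds for every distribution with finite mean, and hence for every $\alpha$-strongly regular one with $\alpha>0$. Our results, for atomless distributions in the model of §2, are as follows.

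- **Theorem 4.2.** For i.i.d. values with a vanishing revenue tail, the two-round *masked DRA* is credible, strategyproof and optimal. One deposit rule works for all $n$. For regular distributions, the deposit $c$ satisfies $\Pr[c\ge p]=R(p)/r$ for $p\ge r$. Theorem 4.4 extends the auction to matroids and non-identical buyers, provided the auctioneer cannot misreport the real buyers' distributions or constraint.

- **Theorems 6.2 and 6.3.** If the revenue tail does not vanish, then no auction that drops unopened bids and runs a deterministic optimal mechanism is credible. This holds even when the public deposit is random and depends on the bid and on the number of commitments. For regular distributions with a vanishing revenue tail, our deposit is stochastically smallest among bid-covering rules that ignore the number of buyers and make the second-price auction credible.

- **Theorem 7.3.** For a regular distribution with a finite reserve price, the auction of [4] has a credible collateral, fixed before bidding, for every $n$ if and only if $\int_x^{e^x}\Pr[v\ge t]\,dt\to0$. This includes all regular distributions with finite mean and some with infinite mean.

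Masked deposits have a cost. They are unbounded when values are, and for regular distributions their mean is finite exactly when the values have finite variance. Theorem 6.3 shows that, for Pareto values in the second-price format, every credible rule that ignores the number of buyers has a tail at least as heavy, up to scaling.

### 1.1 Related Work

The closest works are [4, 7, 8]. We use two ideas from [7]. A collateral exceeding all possible bids makes withholding pointless (their Observation 4.3), and many selectively opened false bids defeat DRA on the equal-revenue distribution (their Theorem 4.3). The ascending variant of DRA [6, 8] handles general distributions using deposits that grow with the price, but its number of rounds is unbounded in the worst case.

Our deposit rule borrows from information design. Bergemann, Brooks and Morris [2] split a market into equal-revenue segments so that a monopolist gains nothing by learning the segment. Truncated equal-revenue distributions are also central to Roesler and Szentes [10]. What we add is to use the top of the segment as the deposit.

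Public deposits that exceed the bid already occur in practice. Schlegel and Mamageishvili [11] study them as costly signals between buyers. Other work hides the amount backing a bid [3, 12] or uses secure computation [5]. These tools are outside our model, and our lower bounds do not apply to them. Nor do they apply to auctions that stall or confiscate the proceeds whenever a commitment is unopened. Such rules let any participant spoil the sale, which is why [7] rejects stalling.

### 1.2 Technical overview

Over a broadcast channel, the auctioneer can insert false bids and can withhold them after seeing the real ones. Withholding never helps if every bid is covered by its own deposit, because the deposit lost exceeds the price of the sale it rescues. The difficulty is to cover the bids without making insertion profitable.

**Example 1.1.** Let $\Pr[v\ge p]=p^{-2}$ for $p\ge1$. Then $\alpha=1/2$ and $r=1$, so (1) asks each buyer for $8n$. In our auction, a buyer tosses a fair coin. On heads she deposits $v$. On tails she deposits $v/\xi$, with $\xi$ uniform on $(0,1)$. The median deposit is $2$. An auctioneer who sees the deposit $c$ believes that $\Pr[v\ge p\mid c]=1/p$ for $1\le p\le c$. Every price in $[1,c]$ earns $1$ in expectation, and higher prices earn nothing. A false bid can only raise the price this buyer faces, so it cannot raise her expected payment.

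In general, we write the bid as the minimum of the deposit and an independent equal-revenue variable. This is possible because $R$ is non-increasing, with limit zero, along the prices that Myerson's auction uses.

The impossibility result is a dichotomy. If some bounded deposit can back arbitrarily large bids, the auctioneer submits many such bids and opens the best one. Otherwise, large bids are identified by their deposits, and a single targeted false bid is profitable.

### 1.3 Paper organization

The model is in §2 and the auction is in §3. Credibility is proved in §4, and §5 shows that it fails without broadcast. Lower bounds appear in §6, fixed collateral is treated in §7, and §8 concludes. Appendix A proves the facts we need about ironing.

## 2 Preliminaries

One item is sold to $n$ quasilinear buyers. Their values are drawn independently from an atomless distribution $D$ on $[0,\infty)$. Write $S(p)=\Pr[v\ge p]$ and $R(p)=pS(p)$. Both functions are continuous. Let $\bar v\le\infty$ be the supremum of the support. The auctioneer knows $n$, but buyers cannot tell which other participants are real.

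An auction is *strategyproof* if the prescribed strategies form an ex-post Nash equilibrium. It is *optimal* if it maximizes expected revenue among strategyproof, individually rational auctions. As in [4, 7, 8], a refunded deposit has no cost.

**Communication model.** Every message is broadcast and cannot be censored. Each phase closes only after all real buyers have spoken. Deposits are public. We treat commitments as ideally hiding, binding and non-malleable, as does the analysis in [4]. Thus a commitment reveals nothing, and its content is fixed using only what its author knows at the time.

**Safe deviations.** The undetectable deviations in this model are those of [4, §3]:

1. After seeing the real buyers' first-round messages, *including their deposits*, the auctioneer creates finitely many false buyers with any identifiers, bids and permitted deposits.
2. After seeing all real openings, it opens any subset of the false commitments.

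The outcome is then computed from the public transcript. The auctioneer's revenue is the total paid by real buyers minus the deposits it loses. Strategies are measurable and may be randomized.

**Definition 2.1 (Credible auction).** An auction is *credible* if no safe deviation has higher expected revenue than honest execution, when real buyers follow the protocol.

### 2.1 Virtual values

A distribution is *regular* if it has a density $f$, positive on the interior of an interval support, and $\varphi(v)=v-S(v)/f(v)$ is non-decreasing. It is *$\alpha$-strongly regular* if $\varphi(v)-\alpha v$ is non-decreasing.

We need a form of Myerson's theory [9] that assumes neither a density nor a finite mean. For $\lambda\ge0$, let $\Pi(\lambda)=\sup_{p\ge0}(p-\lambda)S(p)$. Define the *price set*

$$P=\{p\in[0,\infty):\ p\le\bar v\text{ and }(p-\lambda)S(p)=\Pi(\lambda)\text{ for some }\lambda\in[0,p]\}.$$

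Write $\lfloor v\rfloor_P$ for the largest element of $P\cup\{0\}$ that is at most $v$.

**Lemma 2.2.** Suppose $D$ has a vanishing revenue tail.

(a) $P$ is closed and nonempty. Its minimum $r>0$ is the least maximizer of $R$, and $R$ is non-increasing on $P$.

(b) There is a non-decreasing function $\psi$ with $\psi(0)=0$ and $\psi(v)=\psi(\lfloor v\rfloor_P)$ such that
$$\mathbb E[\psi(v)\mathbf 1(v\ge p)]\ge R(p)\quad\text{for all }p\ge0,$$
with equality for $p\in P$. If $\bar v=\infty$, then $\psi(v)\to\infty$.

(c) If $D$ is regular, then $P$ consists of all real $p$ with $r\le p\le\bar v$.

**Corollary 2.3.** Suppose an auction always maximizes the sum of $\psi(v_i)$ over feasible sets of winners. Suppose also that each buyer, given the other values, either cannot win or faces a threshold price in $P$. Then the auction is optimal. The same holds for independent non-identical buyers, each with her own $\psi$ and $P$.

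Both statements are proved in Appendix A.

## 3 Deferred Revelation Auction with Masked Deposits

Throughout §§3–5, $D$ has a vanishing revenue tail. We first construct the joint distribution of a bid and its deposit.

**Definition 3.1 (Masking distribution).** Let $\xi$ be uniform on $(0,1)$. Let $w$ be independent of $\xi$, with $\Pr[w\ge t]=r/t$ for $t\ge r$. Set

$$c=\max\big(\{0\}\cup\{p\in P:R(p)\ge r\xi\}\big),\qquad b=\min\{c,\lfloor w\rfloor_P\}.$$

The maximum exists because $P$ is closed, $R$ is continuous and $R(p)\to0$.

**Lemma 3.2.** For $p\in P$, we have $\Pr[c\ge p]=R(p)/r$. Moreover, $b$ has the same distribution as $\lfloor v\rfloor_P$ for $v\sim D$.

*Proof.* Since $R$ is non-increasing on $P$, we have $c\ge p$ exactly when $R(p)\ge r\xi$. Also $R(p)\le R(r)\le r$. This gives the first claim. For $p\in P$,

$$\Pr[b\ge p]=\Pr[c\ge p]\Pr[w\ge p]=\frac{R(p)}r\cdot\frac rp=S(p)=\Pr[\lfloor v\rfloor_P\ge p].$$

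These probabilities determine a distribution on the closed set $P\cup\{0\}$. ∎

Let $\mu(\cdot\mid b)$ be a conditional distribution of $c$ given $b$. After changing it on a null set of bids, we may assume it always returns some $c\in P\cup\{0\}$ with $c\ge b$. By Lemma 3.2, a buyer who sets $b_i=\lfloor v_i\rfloor_P$ and draws $c_i\sim\mu(\cdot\mid b_i)$ obtains a pair distributed as $(b,c)$.

**Explicit rule for regular distributions.** A buyer with $v<r$ deposits nothing. A buyer with $r<v<\bar v$ draws $c\ge v$ with

$$\Pr[c>t\mid v]=\frac{R(t)}{v^2f(v)}\qquad(t\ge v).\tag{2}$$

In particular, she deposits exactly $v$ with probability $\varphi(v)/v$. To verify (2), take $r\le p\le t<\bar v$. The rule gives $\Pr[v\ge p,\,c>t]=S(t)+R(t)\int_p^tv^{-2}dv=R(t)/p$, which agrees with Definition 3.1.

Call $U\subseteq P$ an *upper set* if it contains every element of $P$ above any of its members. Define $\operatorname{pay}(U,b)=(\inf U)\cdot\mathbf 1(b\in U)$, with value $0$ if $U$ is empty. This is the payment of a buyer whose winning bids form the set $U$. The following identity is the reason for our construction.

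**Lemma 3.3.** For every value of $c$ and every upper set $U$,
$$\mathbb E[\operatorname{pay}(U,b)\mid c]=r\cdot\mathbf 1(c\in U).$$

*Proof.* If $c\notin U$, then $b\notin U$ because $b\le c$. Suppose $c\in U$ and let $p=\inf U$. Then $b\in U$ exactly when $\lfloor w\rfloor_P\in U$. This event contains $\{w>p\}$ and is contained in $\{w\ge p\}$, so it has probability $r/p$. The expected payment is $p\cdot r/p=r$. ∎

**Definition 3.4 (Masked DRA).**

**Commitment phase (first round).**
- Buyer $i$ draws $c_i\sim\mu(\cdot\mid\lfloor v_i\rfloor_P)$.
- She broadcasts her identifier and a commitment to $v_i$, and publicly deposits $c_i$.

**Revelation phase (second round).**
- Each buyer broadcasts her opening. Her *bid* is $b_i=\lfloor v_i\rfloor_P$.

**Resolution phase.**
- A bid is *accepted* if its opening is correct and $b_i\le c_i$.
- The highest nonzero accepted bid wins, with ties broken by identifier.
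- The winner pays the infimum of the bids in $P$ with which she would beat all other accepted bids.
- Deposits of accepted bids are refunded. All other deposits go to the winner, or are burned if there is no winner.

For regular $D$, the resolution phase is the second-price auction with reserve $r$.

**Theorem 3.5.** Masked DRA is strategyproof, individually rational and optimal.

*Proof.* Suppose the others follow the protocol, and let $U$ be the upper set of bids with which buyer $i$ beats them. Whatever she does, she either wins at price $\inf U$ or loses, and she collects no deposit from anyone else. If $\lfloor v_i\rfloor_P\in U$, then $v_i\ge\inf U$. Otherwise every element of $U$ exceeds $v_i$. So following the protocol is a best response and gives non-negative utility.

The highest bid maximizes $\psi$, and $\inf U\in P$ whenever $U$ is nonempty. Corollary 2.3 gives optimality. ∎

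A buyer is indifferent among all deposits that cover her bid. Drawing from $\mu$ is therefore a weak best response, as is drawing fresh randomness for her commitment.

## 4 Masked DRA is Credible for Vanishing Revenue Tails

Fix a safe deviation and a real buyer $i$. Call a false bid *covered* if it is at most its deposit. Only covered bids can be accepted. Define two upper sets:

- $U_i^0$ is the set of bids in $P$ with which $i$ beats all other real bids.
- $U_i$ is the set of bids in $P$ with which $i$ beats all other real bids and all covered false bids, whether opened or not.

Clearly $U_i\subseteq U_i^0$. Let $N_i$ be the price buyer $i$ pays minus the forfeited deposits she receives. The auctioneer's revenue is at most $\sum_iN_i$. We first show that withholding cannot increase $N_i$.

**Lemma 4.1.** In every execution, $N_i\le\operatorname{pay}(U_i,b_i)$.

*Proof.* If $i$ loses, then $N_i=0$. Suppose she wins and $b_i\in U_i$. Her set of winning bids contains $U_i$, so her price is at most $\inf U_i$.

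Suppose she wins and $b_i\notin U_i$. Then some covered false bid $b'\ge b_i$ was withheld. She receives its deposit, which is at least $b'$, and pays at most $b_i$. Hence $N_i\le0$. ∎

We can now prove the main theorem.

**Theorem 4.2.** Let values be i.i.d. from an atomless distribution with a vanishing revenue tail. For every $n$, masked DRA with public broadcast is credible, strategyproof and optimal.

*Proof.* By Theorem 3.5, only credibility remains. Condition on the information $\mathcal F_i$ consisting of all real deposits, the values $\vec v_{-i}$ and the auctioneer's coins. The false bids and their deposits are chosen using only the real deposits and these coins. So $\mathcal F_i$ determines $U_i$ and $U_i^0$.

The pairs $(v_j,c_j)$ are independent across buyers. Hence the law of $b_i$ given $\mathcal F_i$ is its law given $c_i$. Lemmas 4.1 and 3.3 give

$$\mathbb E[N_i\mid\mathcal F_i]\ \le\ r\,\mathbf 1(c_i\in U_i)\ \le\ r\,\mathbf 1(c_i\in U_i^0)\ =\ \mathbb E[\operatorname{pay}(U_i^0,b_i)\mid\mathcal F_i].\tag{3}$$

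The right-hand side is buyer $i$'s expected payment under honest execution. Take expectations and sum over $i$. ∎

Inequality (3) holds separately for each buyer. The auctioneer could not raise a buyer's expected net payment even if it knew every other value in advance.

**Corollary 4.3.** Let $D$ be $\alpha$-strongly regular with $0<\alpha<1$. For $p\ge r$,
$$\Pr[c\ge p]\le(1-\alpha)^{-\frac1{1-\alpha}}(r/p)^{\frac\alpha{1-\alpha}}.$$
The median deposit is therefore $O_\alpha(r)$ for all $n$, and so is the mean when $\alpha>1/2$. The expected *number* of buyers who deposit at least the amount (1) is at most $\alpha$.

*Proof.* Lemma 7.2 of [7], restated in [4, Appendix A], says that $R(p)\le R(r)(1-\alpha)^{-1/(1-\alpha)}(r/p)^{\alpha/(1-\alpha)}$ for $p\ge r$. Apply Lemma 3.2 and $R(r)\le r$. At $p=k_{\alpha,n}$, the bound equals $\alpha/n$. ∎

For any regular $D$ with a vanishing revenue tail, integrating Lemma 3.2 gives $\mathbb E[c]=\mathbb E[(v^2+r^2)\mathbf 1(v\ge r)]/(2r)$.

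### 4.1 Matroids and non-identical buyers

Let $D_1,\dots,D_L$ be a public list of atomless distributions with vanishing revenue tails. Write $P_\ell,r_\ell,\psi_\ell,\mu_\ell$ for the associated objects. Each real buyer has a class $\ell$ and an independent value from $D_\ell$. The set of real winners must be independent in a matroid $\mathcal M$.

During the commitment phase, the auctioneer may give false buyers any classes and extend $\mathcal M$ to them as any matroid. It cannot change the real buyers' classes or the matroid on the real buyers. This restriction is not imposed in [8].

Give a bid $p\in P_\ell$ the *key* $(\psi_\ell(p),p)$. Rank bids lexicographically by key, breaking ties by identifier. We modify masked DRA as follows.

- A buyer of class $\ell$ draws $c$ from $\mu_\ell$, announces it, and deposits
$$K_\ell(c)=\sup\{p:\ p\in P_{\ell'}\text{ and }(\psi_{\ell'}(p),p)\le(\psi_\ell(c),c)\text{ for some }\ell'\},$$
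with $K_\ell(0)=0$. This is finite by Lemma 2.2(b), and equals $c$ when $L=1$.
- Announcements must lie in $P_\ell\cup\{0\}$. A correctly opened bid is accepted if it is at most $c$.
- Winners are chosen greedily by rank among the nonzero accepted bids. Each pays the infimum of her winning bids.
- Forfeited deposits are burned.

**Theorem 4.4.** In this setting, masked DRA is credible, strategyproof and optimal. Its deposit rule depends on neither $n$ nor $\mathcal M$.

*Proof.* Let $T$ be the set of nonzero accepted bids. Buyer $i$ wins with bid $p$ exactly when she is not spanned by the other members of $T$ ranked above that bid. Her winning bids thus form an upper set $U_i(T)$, which shrinks as $T$ grows. The greedy set $G(T)$ maximizes the sum of the $\psi$'s. Strategyproofness and optimality follow as in Theorem 3.5.

Suppose a covered nonzero false bid $s$ is withheld, and compare $T$ with $T\cup\{s\}$. We have
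$$G(T\cup\{s\})\setminus\{s\}\subseteq G(T)\quad\text{and}\quad|G(T\cup\{s\})|\ge|G(T)|.$$
So opening $s$ displaces at most one winner. That winner ranks below $s$. By the definition of $K_\ell$, her bid, and hence her payment, is at most the deposit of $s$. The remaining winners pay weakly more once $s$ is opened. Opening $s$ therefore weakly increases revenue.

We may thus assume that every covered false bid is opened. Each real buyer's winning set $U_i$ is then determined by $\mathcal F_i$ and is contained in her honest winning set $U_i^0$. Inequality (3), with the reserve price of her class, completes the proof. ∎

## 5 Public Broadcast is Necessary for Masked DRA

In the *centralized* version of the auction, buyers talk only to the auctioneer, who promises to forward their messages. A deviation is safe if each buyer's own view is consistent with a legal execution. The auctioneer can then hide a competitor, so the inclusion $U_i\subseteq U_i^0$ can fail.

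**Theorem 5.1.** For every regular $D$ with a vanishing revenue tail, centralized masked DRA with two buyers is not credible.

*Proof.* Condition on deposits with $r<c_1<c_2$, an event of positive probability. By Lemma 3.3, honest execution earns
$$r+r\Pr[b_2<c_1\mid c_2]=r+r(1-r/c_1).$$

Let $p=(c_1+c_2)/2$. The auctioneer hides the buyers from each other and keeps buyer 1's commitment phase open. It runs the auction between buyer 2 and a false bid $p$. If buyer 2 wins, it shows buyer 1 a false bid $p$, which beats her because $p>c_1$. Otherwise buyer 1 faces only the reserve price.

All false bids are opened, each view is legal, and at most one real buyer wins. The revenue is $r+r(1-r/p)$, which is strictly larger. For all other deposits, the auctioneer behaves honestly. ∎

## 6 Lower Bounds for Public Deposits

We now show that the tail condition comes from the auction format, and not from our choice of deposits.

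**Definition 6.1 (General DRA).** A *general DRA* for $D$ is a commit-and-reveal auction over public broadcast with the following ingredients.

1. For each $N\ge1$, there is a deterministic optimal auction $M_N$ for $N$ buyers. In it, buyer $i$ faces a threshold in $[0,\infty]$ determined by the other values. She wins above it, loses below it, and pays it if she wins. Losers pay nothing.
2. Each buyer publishes, with her commitment, a *label* $\sigma$ that is a randomized function of her value.
3. When $N$ commitments are made, the label $\sigma$ requires a finite deposit $g(\sigma,N)\ge0$.
4. Opened pairs $(v,\sigma)$ undergo a test that honest buyers always pass.

Commitments that are unopened or fail the test lose their deposits and are dropped. The other deposits are refunded. The appropriate $M_N$ is run on the remaining values, ordered by identifier.

This class contains masked DRA and the auction of [4]. It also allows collateral that depends on the number of commitments, as in [7, 8].

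**Theorem 6.2.** Let $D$ be atomless with $\rho:=\limsup_{p\to\infty}R(p)>0$. Then no general DRA is credible, even with one real buyer. Consequently, an atomless $D$ has a general DRA that is credible for all $n$ if and only if its revenue tail vanishes.

*Proof.* Suppose a general DRA is given. Since $M_1$ is optimal, it posts a finite price $r_1$ with $R(r_1)=R^*:=\sup R<\infty$. Honest revenue with one buyer is $R^*$. The support of $D$ is unbounded because $\rho>0$.

*Step 1: $M_2$ uses large, lucrative prices.* Let $t_1(v_2)$ and $t_2(v_1)$ be the thresholds of $M_2$, and set $R(\infty)=0$. The revenue of $M_2$ is $\mathbb E[R(t_1(v_2))]+\mathbb E[R(t_2(v_1))]$.

We claim that $R(t_1(v_2))\ge\rho$ almost surely. Otherwise there are $\delta>0$ and a set $E$ of values $v_2$, of positive probability, on which $R(t_1(v_2))\le\rho-2\delta$. Choose $p$ with $R(p)\ge\rho-\delta$. Change $t_1$ to $p$ on $E$, and change $t_2(v_1)$ to $\infty$ for $v_1\ge p$. Selling to a buyer who strictly exceeds her new threshold is feasible. Revenue rises by at least $\delta\Pr[E]-R^*S(p)$, which is positive for large such $p$. This contradicts optimality.

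The same claim holds for $t_2$, so both thresholds are almost surely finite. Given any $L$, choose $x>L$ with $t_2(x)<\infty$. For $y>t_2(x)$, buyer 2 wins at $(x,y)$, so $t_1(y)\ge x>L$. Thus $t_1(y)\to\infty$ as $y\to\infty$.

*Step 2: two deviations.* Call a pair $(y,\sigma)$ *good* if it passes the test and $R(t_1(y))\ge\rho$. An honest buyer's pair is almost surely good, so good pairs exist with arbitrarily large $y$. Fix an integer $m>4R^*/\rho$ and put $d(\sigma)=g(\sigma,m+1)$. All false buyers below take identifiers after the real buyer's.

*Case A: for some $K$, good pairs with $d(\sigma)\le K$ have unbounded $y$.* Choose $m$ such pairs whose prices $p_j=t_1(y_j)$ satisfy $p_1\ge2mK$ and $S(p_{j+1})\le S(p_j)/2$. Put $p_{m+1}=\infty$, and submit all $m$ pairs.

If $p_j<v<p_{j+1}$, open only the $j$th pair. This earns at least $p_j-mK\ge p_j/2$. In all other cases, open everything and earn at least zero. Expected revenue is at least
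$$\sum_{j=1}^m\frac{p_j}2\cdot\frac{S(p_j)}2\ \ge\ \frac{m\rho}4\ >\ R^*.$$

*Case B: for every $K$, there is a finite $B(K)$ such that good pairs with $d(\sigma)\le K$ have $y\le B(K)$.* Choose $K$ so that the real buyer's label satisfies $r_1\Pr[d(\sigma)>K]<\rho$. Choose a good pair with price $p=t_1(y)>B(K)$. Submit and open this pair when the real label has $d(\sigma)>K$, and behave honestly otherwise.

Almost surely, $v>p$ implies $d(\sigma)>K$. So the event $\{d(\sigma)>K\}$ contributes $R(p)\ge\rho$ to expected revenue under the deviation. It contributes less than $\rho$ under honest execution.

In both cases the auction is not credible. The last statement of the theorem follows by combining this with Theorem 4.2. ∎

The deviation in Case B also bounds the size of deposits from below.

**Theorem 6.3.** Let $D$ be regular with a vanishing revenue tail. Consider a general DRA that runs the second-price auction with reserve $r$, and whose deposit $d=g(\sigma)$ does not depend on $N$.

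(a) Suppose honest buyers with $v\ge r$ always have $d\ge v$, and the auction is credible for $n=1$. Then $\Pr[d\ge p]\ge R(p)/r$ for all $p\ge r$. Masked DRA attains equality.

(b) Let $S(p)=p^{-a}$ for $p\ge1$, where $a>1$, and suppose the auction is credible for every $n$. Then, whether or not deposits cover bids, $\Pr[d\ge\gamma p]\ge R(p)/r$ for all $p\ge2$, where $\gamma=2^{-a}/(4e)$.

*Proof.* Suppose $r\le p<\bar v$, and that honest buyers with $v\ge p$ always have $d\ge\theta$. Take one real buyer. Whenever her deposit is at least $\theta$, the auctioneer can imitate an honest buyer of value $p$ and open that bid. The event $\{d\ge\theta\}$ then contributes $R(p)$ to expected revenue, against at most $r\Pr[d\ge\theta]$ honestly. Credibility forces

$$\Pr[d\ge\theta]\ge R(p)/r.\tag{4}$$

Taking $\theta=p$ proves (a), since the case $p\ge\bar v$ is trivial.

For (b), note that $r=1$. Suppose an honest buyer with value $y\ge2$ can have deposit $d_0$. Let $s=S(y/2)$ and $n=\lfloor1/s\rfloor$, so that $ns\ge1/2$ and $(1-s)^{n-1}\ge1/e$. With $n$ real buyers, the auctioneer imitates this buyer and opens the bid exactly when some real value exceeds $y$.

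This never lowers the price and costs at most $d_0$. It raises the price by at least $y/2$ when one value exceeds $y$ and all the others are below $y/2$. Credibility gives
$$d_0\ \ge\ \frac y2\cdot n\,2^{-a}s\,(1-s)^{n-1}\ \ge\ \gamma y.$$
Now apply (4) with $\theta=\gamma p$. ∎

## 7 DRA with Fixed Collateral for Regular Distributions

We return to the auction of [4], written $\mathrm{DRA}(k)$. It runs the second-price auction with reserve $r$ on the opened bids. Every commitment carries the same collateral $k$, and forfeited collateral goes to the winner. The amount $k$ may depend on $n$ and $D$, but it is fixed before commitments are made. False bids are now independent of the real values.

In this section, $D$ is regular with a finite reserve price $r=\inf\{v:\varphi(v)\ge0\}$. Since $R'=-\varphi f$ on the support, $R$ is non-increasing on $[r,\infty)$. Honest revenue is
$$H_n=n\,\mathbb E[R(\max\{r,v_2,\dots,v_n\})].$$
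Define
$$I(x)=\int_x^{e^x}S(t)\,dt=\int_{\ln x}^{x}R(e^u)\,du,\qquad\Lambda=\limsup_{x\to\infty}I(x).$$
For $x\ge r$ we have $I(x)\ge(x-\ln x)R(e^x)$. So $\Lambda<\infty$ implies a vanishing revenue tail. Let $V_1$ and $V_2$ be the highest and second-highest real values, with $V_2=0$ if $n=1$.

**Lemma 7.1.** If $n\Lambda<H_n$, then $\mathrm{DRA}(k)$ with $n$ buyers is credible for all sufficiently large $k$.

*Proof.* Take $k\ge\max\{r,2\}$ and condition on the false bids $z_1\ge\dots\ge z_m$.

Suppose first that $z_1\le k$. As in Lemma 4.1, revenue is at most that of the second-price auction with reserve $\max\{r,z_1\}$. Its expectation is at most $H_n$ because $R$ is non-increasing on $[r,\infty)$.

Now suppose $z_1>k$. Let $J$ be the largest $j$ with $z_j>(j-1)k$, and put $x=z_J$. Then $x>k$ and $J-1\le x/2$. Let $h(v)$ be the largest of $z_1,\dots,z_J$ that is at most $v$, or $0$ if there is none. We claim that revenue is at most

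$$V_2\mathbf 1(V_2>k)+\sum_{i=1}^nh(v_i).\tag{5}$$

Consider a sale to a real buyer. If the price is $\max\{r,V_2\}$, then either it equals $V_2>k$, or it is at most $k$. In the latter case $z_1$ was withheld, so revenue is non-positive. Otherwise the price is $z_j$, where $j$ is the least opened index. Revenue is then at most $z_j-(j-1)k$. This is non-positive for $j>J$ and at most $h(V_1)$ for $j\le J$. This proves (5).

For $t\ge k$, we have $\Pr[V_2>t]\le n^2R(k)^2/(2t^2)$. Hence $\mathbb E[V_2\mathbf 1(V_2>k)]\le n^2R(k)^2/k$.

To bound the other term, let $\ell_j=1-z_{j+1}/z_j$ for $j<J$. Then
$$\mathbb E[h(v)]=R(x)+\sum_{j<J}\ell_jR(z_j),\qquad0\le\ell_j\le\min\{1,\ln(z_j/z_{j+1})\}.$$
Define $u_J=\ln x$ and $u_j=u_{j+1}+\ell_j$. By induction $u_j\le\ln z_j$. Also $u_1\le\ln x+J-1\le x$. Since $R$ is non-increasing,
$$\sum_{j<J}\ell_jR(z_j)\ \le\ \sum_{j<J}\int_{u_{j+1}}^{u_j}R(e^u)\,du\ \le\ I(x).$$

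Expected revenue is therefore at most
$$n^2R(k)^2/k+nR(k)+n\sup_{x\ge k}I(x).$$
This bound does not depend on the false bids, and it tends to $n\Lambda<H_n$ as $k\to\infty$. ∎

**Lemma 7.2.** If $n\Lambda>H_n$, then $\mathrm{DRA}(k)$ with $n$ buyers is not credible for any $k$.

*Proof.* Fix $\varepsilon>0$ and $x\ge\max\{r,1\}$. Submit the $m=\lceil x/\ln(1+\varepsilon)\rceil$ false bids $x(1+\varepsilon)^j$, for $0\le j<m$. If $V_1\le x$, open all of them. Otherwise open exactly those below $V_1$. The price is then at least $\min\{V_1,e^x\}/(1+\varepsilon)$.

For $t\ge x$, we have $\Pr[V_1>t]\ge nS(t)(1-S(x))^{n-1}$. The expected loss of collateral is at most $mk\cdot nS(x)$. So expected revenue is at least
$$\frac{n(1-S(x))^{n-1}}{1+\varepsilon}\,I(x)-\frac mx\,knR(x).$$
The subtracted term is bounded as $x\to\infty$, and tends to zero if $\Lambda<\infty$. The expression therefore has limit superior $n\Lambda/(1+\varepsilon)$. This exceeds $H_n$ for small $\varepsilon$. ∎

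**Theorem 7.3.** Let $D$ be regular with a finite reserve price. The following are equivalent:

1. For every $n$, some fixed $k$ makes $\mathrm{DRA}(k)$ with public broadcast credible.
2. $\int_x^{e^x}S(t)\,dt\to0$ as $x\to\infty$.

When they hold, the auction is also strategyproof and optimal.

*Proof.* If $\Lambda=0$, Lemma 7.1 applies for every $n$. Strategyproofness and optimality follow as in Theorem 3.5. If $\Lambda=\infty$, Lemma 7.2 applies for every $n$. If $0<\Lambda<\infty$, then the support is unbounded and $R(p)\to0$. Bounded convergence gives $H_n/n\to0$, so Lemma 7.2 applies for large $n$. ∎

A finite mean implies condition 2, and condition 2 implies a vanishing revenue tail. Neither implication can be reversed.

**Example 7.4.** Let $S(t)=e/(t\ln t)$ for $t\ge e$. Then $\varphi(t)=t/(1+\ln t)$ is increasing and $R(t)\to0$. However, $I(x)=e(\ln x-\ln\ln x)\to\infty$. No fixed collateral is credible even for one buyer, while masked DRA is credible for all $n$.

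**Example 7.5.** Let $T_1=1$ and $T_{j+1}=e^{T_j}$. For $t\ge1$, set
$$S(t)=C\sum_{j\ge1}\frac{t^{-1-1/T_j}}{jT_j},$$
where $C$ makes $S(1)=1$. The mean is $1+C\sum_j1/j=\infty$.

To check regularity, fix $t$. Let $\theta$ equal $1+1/T_j$ with probability proportional to the $j$th term. Since $\theta\in[1,2]$, we have $\mathbb E[\theta(\theta+1)]\le4\mathbb E\theta-2\le2(\mathbb E\theta)^2$. Therefore
$$\varphi'=2-\frac{SS''}{(S')^2}=2-\frac{\mathbb E[\theta(\theta+1)]}{(\mathbb E\theta)^2}\ge0.$$
Also $\varphi(1)>0$, so $r=1$.

For $x>1$, we have $I(x)=C\sum_j\delta_j(x)/j$, where
$$\delta_j(x)=e^{-(\ln x)/T_j}-e^{-x/T_j}\le\min\{1,\ T_j/\ln x,\ x/T_j\}.$$
The $T_j$ at least double at each step, and at most one lies in $(\ln x,x)$. Hence $\sum_j\delta_j(x)\le5$. Each $\delta_j(x)$ tends to zero, so $\Lambda\le5C/J$ for every $J$. Thus $\Lambda=0$, and a fixed collateral suffices despite the infinite mean.

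**Remark 7.6.** Theorem 7.3 needs the collateral to be fixed in advance. Suppose it is instead set after the number $N$ of commitments is known. In Lemma 7.1 we then have $n,J\le N$, so (5) has expectation at most $N^2R(k)^2/k+N^2R(k)$. If the revenue tail vanishes, a large enough $k=k(N)$ makes this at most $R(r)\le H_n$, and the auction is credible. This variant requires collecting collateral after commitments close, which masked DRA avoids.

## 8 Conclusion

For atomless i.i.d. values, a vanishing revenue tail is exactly what a general DRA needs in order to be credible. Regularity is unnecessary, and deposits need not depend on the number of buyers. A deposit may reveal a great deal about a bid, as long as the auctioneer never learns that a higher price would earn more.

Our analysis shares with earlier work the assumption that refunded deposits are free. If locking capital is costly, buyers have a reason to deposit less than the masking rule prescribes. Enforcing the rule in that setting is open. So is finding the smallest expected deposit when the rule may depend on both the bid and $n$.

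## A Mathematical Background

*Proof of Lemma 2.2.* The function $\Pi$ is convex and 1-Lipschitz. It satisfies $0\le\Pi(\lambda)\le\sup_{p\ge\lambda}R(p)$, so $\Pi(\lambda)\to0$ as $\lambda\to\bar v$. For $\lambda<\bar v$, the supremum defining $\Pi(\lambda)$ is positive and is attained on a compact subset of $(\lambda,\bar v)$. Let $\pi(\lambda)\in P$ be the least maximizer.

(a) The set $P$ is closed because $S$ and $\Pi$ are continuous and the witness $\lambda$ lies in $[0,p]$. It contains every maximizer of $R$, and it does not contain $0$. If $p\in P$ has witness $\lambda$ and $p'>p$, then
$$R(p')\le R(p)-\lambda\big(S(p)-S(p')\big)\le R(p).$$
So $R$ is non-increasing on $P$, and $r=\min P$ is its least maximizer.

(b) We first show that $\pi$ is non-decreasing. Let $p'<p=\pi(\lambda)$. Then $(p'-\lambda)S(p')<(p-\lambda)S(p)$. Since $S(p')\ge S(p)$, this inequality persists when $\lambda$ increases, so $p'$ is not a maximizer for any larger $\lambda$.

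Let $\psi(v)$ be the length of the interval $\{\lambda\in[0,\bar v):\pi(\lambda)\le v\}$. This function is non-decreasing and at most $v$. It depends only on $\lfloor v\rfloor_P$, and it tends to infinity if $\bar v=\infty$.

Since $-S(\pi(\lambda))$ is a subgradient of $\Pi$ at $\lambda$, we have $\Pi(\nu)=\int_\nu^{\bar v}S(\pi(\lambda))\,d\lambda$ for every finite $\nu\in[0,\bar v]$. By Tonelli's theorem,
$$\mathbb E[\psi(v)\mathbf 1(v\ge p)]=\int_0^{\bar v}\min\{S(p),S(\pi(\lambda))\}\,d\lambda=\min_\nu\,\{\nu S(p)+\Pi(\nu)\},$$
where the minimum is attained at $\nu=\psi(p)$. By the definition of $\Pi$, every term in the minimum is at least $R(p)$. If $p\in P$, its witness gives a term equal to $R(p)$.

(c) Let $r<p<\bar v$. If $\varphi(p)<0$, then $R$ would be strictly increasing on $[0,p]$, contradicting (a). So $\lambda=\varphi(p)$ lies in $[0,p]$. The derivative of $(t-\lambda)S(t)$ is $1$ below the support and $(\lambda-\varphi(t))f(t)$ on it. Hence $t=p$ is a maximizer and $p\in P$. The endpoints follow because $P$ is closed. ∎

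*Proof of Corollary 2.3.* Take any strategyproof, individually rational auction and fix $\vec v_{-i}$. By Myerson's payment identity [9], buyer $i$'s allocation probability $x(v)$ is non-decreasing, and her payment is at most $vx(v)-\int_0^vx(t)\,dt$. Since $D$ is atomless, we may take $x$ to be right-continuous. Treat it as the distribution function of a random posted price, with mass $x(0)$ at zero. Her expected payment is then at most
$$\int R(p)\,dx(p)\ \le\ \int\mathbb E[\psi(v)\mathbf 1(v\ge p)]\,dx(p)\ =\ \mathbb E[\psi(v)x(v)].$$
Summing over buyers bounds revenue by the expected maximum feasible sum of the $\psi$'s. For an auction with threshold prices in $P$, each buyer's bound holds with equality by Lemma 2.2(b). If the auction also maximizes that sum, it attains the upper bound. ∎
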